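# The resolution limit of minibatch Gromov-Wasserstein losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch Gromov-Wasserstein losses compare two shapes through the distance matrices of $k$ random batches of $m$ points. Fatras et al. (2021) debias such a loss in order to recover the separation axiom. We determine how much separation any loss of this kind can offer. In every dimension $d\ge2$, there are shapes at Gromov-Wasserstein distance of order $1/m+1/\sqrt{m\log 2k}$ that no procedure can reliably tell apart. This lower bound is tight for all $m$ and $k$, up to a factor $\log^2m$. With unlimited batches the exact order is $1/m$, with a constant polynomial in $d$, which gives the sharp rate in Gromov's reconstruction theorem for Euclidean shapes. The debiased loss is far from this limit. In all large dimensions it resolves only the scale $m^{-1/d}$, and at that scale it can fall below minus one half of the true distance.

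## 1 Introduction

The Gromov-Wasserstein (GW) distance compares probability measures up to isometry, and it is expensive to compute. Fatras et al. (2021) study a cheaper substitute, which averages the GW distances between $k$ pairs of minibatches of size $m$. They show that this loss is invariant under rigid motions and concentrates around its mean at a rate free of the dimension. As it does not vanish on equal inputs, they subtract two self-comparison terms. They then ask whether the resulting losses are meaningful for comparing meshes, and give experimental evidence that they are.

Debiasing makes the loss vanish when the shapes agree. We study the converse: how different can two shapes be when the loss does not separate them? Fatras et al. leave the choice of kernel open, so we ask this for every loss computed from the distance matrices of the batches.

The answer has three parts.

- No such loss satisfies the separation axiom. The best possible resolution has order $1/m$ in every dimension $d\geq 2$ (Theorem 4).
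- More batches are a poor replacement for larger batches. Resolving a distance $\delta$ takes a number of batches exponential in $1/(m\delta^2)$, and this exponent is correct up to logarithms (Theorem 6).
- For large $d$, the minibatch GW loss has resolution $m^{-1/d}$, with or without debiasing (Theorem 7).

Section 2 reviews earlier work. Section 3 gives the example behind the universal lower bounds and defines resolution. Section 4 states the main results. The proofs are in the appendix.

## 2 Gromov-Wasserstein distance and reconstruction

**Gromov-Wasserstein distance.** Let $\mathcal P_d$ be the set of probability measures on the closed unit ball $B$ of $\mathbb R^d$. We call them shapes. With $U(\alpha,\beta)$ the set of couplings, the GW distance of order one (Mémoli, 2011) is

$$\mathcal{GW}(\alpha,\beta)=\min_{\pi\in U(\alpha,\beta)}\iint\big|\,\|x-x'\|-\|y-y'\|\,\big|\,d\pi(x,y)\,d\pi(x',y').$$

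It satisfies the triangle inequality. Write $g\alpha$ for the image of $\alpha$ under an isometry $g$. For all isometries $g,g'$,

$$\mathcal{GW}(\alpha,\beta)\le 2\min_{\pi\in U(g\alpha,g'\beta)}\int\min(\|x-y\|,2)\,d\pi\le 2W_1(g\alpha,g'\beta).\tag{1}$$

**Distance matrices.** By Gromov's reconstruction theorem (Gromov, 1999), the laws of the sampled distance matrices of all sizes determine a shape. Pairwise distances alone determine generic point clouds (Boutin and Kemper, 2004), but not all plane curves (Mémoli and Needham, 2018). Xu and Wu (2026) build statistics from distance matrices of a fixed size and analyse them through empirical Wasserstein rates. For $d\ge3$ these rates give accuracy $m^{-1/d}$ (Fournier and Guillin, 2015). Leung et al. (2026) study the corresponding rates for empirical GW distances.

**Orbit recovery.** Low-order invariant moments determine generic band-limited signals up to rotation under suitable hypotheses (Edidin and Satriano, 2023; Bendory et al., 2025). Balanov et al. (2025) reduce rigid motions to rotations at the cost of two extra orders, and our centering step is a reduction of the same kind. Signals with only two frequencies are known to require moments of high order (Bandeira et al., 2017). Our first example adapts this idea. Our upper bounds assume neither genericity nor a band limit.

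**Mixtures.** Up to isometry, a batch is a draw from a mixture of product measures. For mixtures of binomial laws, Vinayak et al. (2019) obtained rates of the same form in $m$ and $k$ as ours. Their mixing measure lives on an interval, while ours lives on an unknown orbit in a space of measures.

## 3 Minibatch Gromov-Wasserstein

### 3.1 Motivating example: two densities on a circle

For a batch $X=(X_1,\dots,X_m)$ let $C(X)=(\|X_i-X_j\|)_{i,j}$. Denote by $\mathcal L_m(\alpha)$ the law of $C(X)$ when $X\sim\alpha^{\otimes m}$. It determines the expectation of every bounded isometry-invariant function of at most $m$ points. We write $\mathrm{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$.

For $n\ge2$, let $\alpha_+$ and $\alpha_-$ be the measures on the unit circle whose densities with respect to $d\theta/2\pi$ are

$$1+\tfrac14\cos\theta\pm\tfrac14\cos n\theta .$$

They differ only in the phase of the fast oscillation relative to the slow one.

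**Proposition 1 (Indistinguishable shapes).**

1. $\mathcal{GW}(\alpha_+,\alpha_-)\ge 1/(32\pi n)$.
2. If $m\le n$, then $\mathcal L_m(\alpha_+)=\mathcal L_m(\alpha_-)$.
3. If $m\ge n$, then $\mathrm{TV}(\mathcal L_m(\alpha_+),\mathcal L_m(\alpha_-))\le3e^{-n^2/(2m)}$.

### 3.2 Notations and definitions

Let $\hat\alpha,\hat\beta$ be the empirical measures of two independent batches of size $m$. The losses of Fatras et al. are

$$\bar h_m(\alpha,\beta)=\mathbb E\,\mathcal{GW}(\hat\alpha,\hat\beta),\qquad \Lambda_m(\alpha,\beta)=\bar h_m(\alpha,\beta)-\tfrac12\bar h_m(\alpha,\alpha)-\tfrac12\bar h_m(\beta,\beta).$$

Batches are i.i.d. throughout. This is their sampling with replacement. It also gives the mean of their estimator without replacement on i.i.d. data with uniform weights.

**Definition 2 (Resolution of a loss).** A minibatch loss is any real function $\mathcal H(\alpha,\beta)$ that depends only on $\mathcal L_m(\alpha)$ and $\mathcal L_m(\beta)$. Its resolution is

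$$\mathrm{res}_d(\mathcal H)=\sup\{\mathcal{GW}(\alpha,\beta):\ \alpha,\beta\in\mathcal P_d,\ \mathcal H(\alpha,\beta)\le\mathcal H(\alpha,\alpha)\}.$$

The resolution is the largest error of a shape that fits the target at least as well as the target itself. The definition covers every kernel on distance matrices, including entropic ones, and every debiasing built from such kernels.

**Definition 3 (Resolution limit).** For $k\ge1$ let

$$R_d(m,k)=\sup\Big\{\mathcal{GW}(\alpha,\beta):\ \alpha,\beta\in\mathcal P_d,\ \mathrm{TV}\big(\mathcal L_m(\alpha)^{\otimes k},\mathcal L_m(\beta)^{\otimes k}\big)\le\tfrac14\Big\}.$$

Define $R_d(m,\infty)$ in the same way, with the constraint $\mathcal L_m(\alpha)=\mathcal L_m(\beta)$.

For a pair in this supremum, the two error probabilities of any test based on $k$ batches add up to at least $3/4$. Below, $c,C$ are positive absolute constants, and $c_d,C_d$ depend only on $d$.

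## 4 Separating shapes with minibatches: lower and upper bounds

### 4.1 Complete losses

**Theorem 4 (Sharp reconstruction rate).** For all $d\ge2$ and $m\ge2$,

$$\frac1{32\pi m}\le R_d(m,\infty)\le\frac{Cd^5}{m}.$$

More precisely, if $\mathcal L_m(\alpha)=\mathcal L_m(\beta)$, then $W_1(\alpha,g\beta)\le Cd^5/m$ for some isometry $g$.

The lower bound is Proposition 1 with $n=m$. For the upper bound, we view polynomials in a measure as functions on the orbits of $\alpha$ and $\beta$. A polynomial that is maximally concentrated at a point of one orbit must also peak somewhere on the other. If the two peaks were at distance $\delta$, a multiplier of degree $O(1/\delta)$ would split them and improve the concentration by a constant factor. Macaulay's theorem on Hilbert functions limits how fast concentration can improve with the degree.

**Corollary 5 (An optimal loss).** Every minibatch loss has resolution at least $1/(32\pi m)$. Let $\mathcal E_m$ be obtained from $\Lambda_m$ by replacing $\mathcal{GW}(\hat\alpha,\hat\beta)$ with $\|C(X)-C(Y)\|_F/m$. Then $\mathcal E_m\ge0$ and $\mathrm{res}_d(\mathcal E_m)\le Cd^5/m$.

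*Proof.* Any minibatch loss has resolution at least $R_d(m,\infty)$. The loss $\mathcal E_m$ is a multiple of the energy distance between $\mathcal L_m(\alpha)$ and $\mathcal L_m(\beta)$. It is therefore nonnegative, and zero only when the laws agree (Székely and Rizzo, 2013). Its resolution equals $R_d(m,\infty)$. ∎

### 4.2 Incomplete losses

**Theorem 6 (Batch size against number of batches).** For all $d\ge2$, $m\ge2$ and $k\ge1$,

$$c\left(\frac1m+\frac1{\sqrt{m\log 2k}}\right)\le R_d(m,k)\le C_d\log^2m\left(\frac1m+\frac1{\sqrt{m\log 2k}}\right).$$

Suppose we want to distinguish all pairs at distance greater than $\delta$. This is impossible when $m<c/\delta$, and in general it requires $\log 2k\ge c/(m\delta^2)$. Conversely, once $m\delta\ge C_d\log^2m$, it suffices that $\log 2k\ge C_d\log^4m/(m\delta^2)$.

Polynomially many batches thus resolve the scale $m^{-1/2}$, up to logarithms. Reaching the rate of Corollary 5 takes exponentially many. The upper bound concerns tests between two given shapes and makes no claim about running time.

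### 4.3 The debiased loss

**Theorem 7 (Debiasing does not improve the resolution).** There is an absolute constant $d_0$ such that for $d\ge d_0$ and $m\ge m_0(d)$, some $\alpha,\beta\in\mathcal P_d$ satisfy

$$\mathcal{GW}(\alpha,\beta)\ge c_d\,m^{-1/d},\qquad\Lambda_m(\alpha,\beta)\le-\tfrac12\mathcal{GW}(\alpha,\beta),\qquad\bar h_m(\alpha,\beta)<\bar h_m(\alpha,\alpha).$$

Both $\mathrm{res}_d(\Lambda_m)$ and $\mathrm{res}_d(\bar h_m)$ lie between $c_d\,m^{-1/d}$ and $C_d\,m^{-1/d}$.

The example uses the two colours of a checkerboard, with a few heavy atoms that fix its orientation. A batch occupies a small fraction of the sites, but each site has many neighbours. Batches of opposite colours can then be matched at about one step per point. Batches of the same colour need almost two.

**Remark 8.** Fatras et al. leave open whether their debiased loss with kernel $W_1$, a variant of the loss of Salimans et al. (2018), is nonnegative. The checkerboard shows that for $d\ge d_0$ it takes negative values of order $m^{-1/d}$. See the end of Appendix E.

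## 5 Conclusion

The resolution of the debiased minibatch GW loss can be improved from $m^{-1/d}$ to $1/m$ by changing the kernel, and no further. With $k$ batches, the term $1/\sqrt{m\log 2k}$ is unavoidable.

Three questions remain. We do not know whether the factor $\log^2m$ in Theorem 6 is needed, or whether Theorem 7 holds down to $d=3$. For GW distances of order $p>1$, our lower bounds on $R_d$ remain valid and our upper bounds control $\mathcal{GW}_p^p\le2^{p-1}\mathcal{GW}$, but the two no longer match.

## Appendix

**Outline.** Appendix A proves Proposition 1 and the lower bound of Theorem 6. Appendix B gives two auxiliary lemmas. Appendices C and D prove the upper bounds of Theorems 4 and 6. Appendix E proves Theorem 7.

### A. Lower bounds

**Proof of Proposition 1.**

*Part 1.* Both measures have mean $(1/8,0)$. Hence $\int\|x-x'\|^2d\alpha_\pm(x')=2-x_1/4$ on the circle. Since $|a^2-b^2|\le4|a-b|$ on $[0,2]$, an optimal coupling $\pi$ satisfies

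$$\tfrac14\int|x_1-y_1|\,d\pi\le4\,\mathcal{GW}(\alpha_+,\alpha_-).$$

The distribution functions of the two first coordinates differ by $|\sin n\theta|/(2\pi n)$ at the point $\cos\theta$. The formula for $W_1$ on the line gives

$$\int|x_1-y_1|\,d\pi\ge\frac1{2\pi n}\int_0^\pi\sin^2(n\theta)\sin\theta\,d\theta=\frac1{2\pi n}\Big(1+\frac1{4n^2-1}\Big).$$

This proves part 1.

*Part 2.* Rotate the batch by a uniform angle $u$, which does not change its distance matrix. The angles then have joint density

$$\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^m\Big(1+\tfrac14\cos(\theta_j-u)\pm\tfrac14\cos n(\theta_j-u)\Big)\,du.$$

Expand the cosines into exponentials. A term survives integration only if its frequencies in $u$ add up to zero. It depends on the sign only if it has an odd number of factors of frequency $\pm n$. These add up to a nonzero multiple of $n$, so at least $n$ factors of frequency $\pm1$ are needed to cancel them. This is impossible when $m\le n$.

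*Part 3.* Consider the following experiment. Draw $u$ uniformly, and draw $\theta_1,\dots,\theta_m$ independently with density $1+\frac12\cos(\theta-u)$. Reveal these angles together with $v=nu$ (sign $+$) or $v=nu+\pi$ (sign $-$), modulo $2\pi$.

Now replace each angle, independently with probability $1/2$, by a draw from $1+\frac12\cos(n\theta-v)$. This rule does not use the sign, and it produces a rotated batch from $\alpha_\pm$. So it suffices to bound the total variation between the two laws of $(v,\theta_1,\dots,\theta_m)$.

Write $\ell_\theta(u)=\prod_j(1+\frac12\cos(\theta_j-u))=\sum_a\hat\ell_\theta(a)e^{iau}$. Averaging over the $n$ values of $u$ compatible with $v$, the two laws have densities $\sum_b(\pm1)^b\hat\ell_\theta(bn)e^{ibv}$ with respect to the uniform measure. With $\mathbb E$ taken over uniform angles, this gives

$$\mathrm{TV}\le2\sum_{b=1,3,5,\dots}\mathbb E|\hat\ell_\theta(bn)|.$$

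For $0\le t\le1$ put $z=1+\frac12\cos(\theta+it)$. Then $\operatorname{Re}z\ge0.22$, $\mathbb E\operatorname{Re}z=1$ and $\mathbb E(\operatorname{Im}z)^2=\frac18\sinh^2t\le0.18t^2$. From $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ we get $\mathbb E|z|\le e^{t^2/2}$.

Shifting the contour from $u$ to $u-it$ in the Fourier integral gives $\mathbb E|\hat\ell_\theta(a)|\le e^{-at+mt^2/2}$. Take $t=n/m$ and set $x=n^2/m$. Then $\mathrm{TV}\le2e^{-x/2}/(1-e^{-2x})$, which is at most $3e^{-x/2}$ for $x\ge1$. For $x<1$ the claim is trivial. ∎

**Lower bound of Theorem 6.** Take $n=\min\{m,\lceil\sqrt{2m\log 12k}\,\rceil\}$. By part 2 or part 3, the laws of one batch are within $1/(4k)$ in total variation. The laws of $k$ batches are then within $1/4$, and part 1 concludes. ∎

### B. Auxiliary lemmas

The first lemma is a version of the Fejér kernel.

**Lemma 9.** For each integer $r\ge1$ there is a polynomial $p_r$ of degree at most $r$ such that

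- $p_r(0)=1$ and $0\le p_r\le1$ on $[-1,1]$;
- $p_r(t)\le0.1$ whenever $10/r\le|t|\le1$;
- the absolute values of its coefficients add up to at most $3^r$.

*Proof.* Let $j$ be the largest odd integer with $2j-2\le r$, so that $j\ge r/3$. Put $p_r(t)=(T_j(t)/(jt))^2$, where $T_j$ is the Chebyshev polynomial. On $[-1,1]$ we have $|T_j(t)|=|\sin(j\arcsin t)|\le\min(1,j|t|)$, which gives the first two properties. By the three-term recurrence, the absolute coefficients of $T_j$ add up to at most $3^{j-1}$. ∎

**Lemma 10.** Let $\bigoplus_jV_j$ be a commutative graded algebra with $V_0=\mathbb R$, generated by the finite-dimensional space $V_1$. Put $n_j=\dim V_j$. If $j,s\geq 1$ and $1\le n_j\le\binom{j+s}{s}$, then $n_{j+1}\le(1+2s/j)\,n_j$.

*Proof.* We use Macaulay's theorem (Bruns and Herzog, 1998, Theorem 4.2.10). There is a unique representation

$$n_j=\sum_{i=i_0}^jt_i,\qquad t_i=\binom{i+s_i}{i},\qquad i_0\ge1,\qquad 0\le s_{i_0}\le\dots\le s_j,$$

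and the theorem states that $n_{j+1}\le\sum_i\binom{i+1+s_i}{i+1}$. Here $s_j\le s$, so

$$n_{j+1}-n_j\le\sum_i\frac{s_it_i}{i+1}\le s\sum_{i:\,s_i\ge1}\frac{t_i}{i+1}.$$

If the last sum is nonempty, it runs over an interval ending at $j$. The quantity $\binom{i+a}{i}/(i+1)$ is nondecreasing in $i$ and in $a\ge1$, so $t_i/(i+1)$ is nondecreasing on that interval. The average of $i+1$ over the interval is at least $j/2$. Chebyshev's sum inequality now gives $n_j\ge\frac j2\sum_{i:\,s_i\ge1}t_i/(i+1)$. ∎

### C. Reconstruction from the exact law

We prove the upper bound of Theorem 4. Since $W_1\le2$ on $\mathcal P_d$, we may assume $m\ge C_0d^5$ for a large absolute constant $C_0$.

**Step 1: centering.** Translate each measure so that the smallest ball containing its support is centered at the origin. Both supports remain in $B$. For a tuple $Z$ of $d+1$ points, let $o(Z)$ and $\rho(Z)$ be the center and radius of its smallest enclosing ball.

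By Helly's theorem and continuity, the radius $\rho$ of the support is the essential supremum of $\rho(Z)$ over sampled tuples. It is therefore the same for $\alpha$ and $\beta$.

The center is a convex combination $\sum_it_iZ_i$ of points at distance $\rho(Z)$ from it. Hence

$$\|o(Z)\|^2+\rho(Z)^2=\sum_it_i\|Z_i\|^2\le\rho^2.$$

Let $Z$ be the first $d+1$ points of a batch, and let $X_1,\dots,X_{m'}$ be the other $m'=m-d-1$ points. Condition on the invariant event $\rho(Z)>\rho-\epsilon$. The Gram matrix of the vectors $X_i-o(Z)$ is invariant, so its conditional law is the same under $\alpha$ and $\beta$.

As $\epsilon\to0$, the point $o(Z)$ tends to $0$ uniformly, while the law of the $X_i$ is unchanged. So the Gram matrices of $m'$ points have the same law. A Gram matrix determines a tuple up to $G=O(d)$. With $dg$ the Haar probability measure on $G$, we obtain

$$\int_G(g\alpha)^{\otimes m'}dg=\int_G(g\beta)^{\otimes m'}dg.\tag{2}$$

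**Step 2: a multiplicative isometry.** Let $K=d^2m^2$. For a real polynomial $f$ on $\mathbb R^d$ of degree at most $K$, put $f^\alpha(g)=\int f\,d(g\alpha)$. Let $V_j\subset L^2(G)$ be the span of the products of $j$ such functions, and define $V_j'$ likewise from $\beta$. These spaces contain the constants and increase with $j$.

Let $J=\lfloor m'/2\rfloor\ge m/4$. By (2), the rule $\prod_if_i^\alpha\mapsto\prod_if_i^\beta$ preserves inner products between products of at most $J$ factors. It therefore defines a linear isometry $T:V_J\to V_J'$. This map sends $V_j$ onto $V_j'$ and satisfies

$$T(FH)=TF\cdot TH\qquad(F\in V_i,\ H\in V_j,\ i+j\le J).$$

Put $n_j=\dim V_j$. Since $f^\alpha(g'g)=(f\circ g')^\alpha(g)$, the spaces $V_j$ and $V'_j$ are invariant under left translation. The sum of squares of an orthonormal basis is thus constant on $G$, and equal to $n_j$. It follows that, for $j\le J$,

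$$\|F\|_\infty^2\le n_j\|F\|_2^2\qquad(F\in V_j\cup V_j').\tag{3}$$

The normalized reproducing kernel $\phi_j\in V_j$ at the identity $I$ attains equality: $\phi_j(I)=1$ and $\|\phi_j\|_2^2=1/n_j$. This is the usual extremal property of the Christoffel function (see Lasserre and Pauwels, 2019).

**Step 3: slow growth.** Set

$$s=20d^2,\qquad r=\lfloor m/(400s^2)\rfloor,\qquad l=5sr,\qquad q=10s.$$

Then $2ql\le J$, and $r\ge m^{1/5}$ if $C_0$ is large. Elements of $V_j$ are polynomials of degree at most $jK$ in the $d^2$ entries of $g$. For $l\le j\le J$ we get

$$n_j\le(jK+1)^{d^2}\le m^{4d^2}\le r^s\le\binom{j+s}{s}.$$

Lemma 10 applies throughout this range and yields

$$n_{l+r}\le e^{2/5}n_l<1.5\,n_l,\qquad n_{2ql}\le e^{2s}n_{ql}.\tag{4}$$

**Step 4: finding the rotation.** The function $\phi_l^q\phi_{ql}\in V_{2ql}$ equals $1$ at $I$. By (3) and the properties of $T$,

$$\frac1{n_{2ql}}\le\|\phi_l^q\phi_{ql}\|_2^2=\|(T\phi_l)^q\,T\phi_{ql}\|_2^2\le\frac{\|T\phi_l\|_\infty^{2q}}{n_{ql}}.$$

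By (4), $\|T\phi_l\|_\infty\ge e^{-s/q}>0.9$. Fix $g\in G$ with $|T\phi_l(g)|\ge0.9$.

**Step 5: the two peaks cannot be split.** Let $f$ have degree at most $K$, with $|f|\le1$ on $B$. We claim that

$$\Big|\int f\,d(g\beta)-\int f\,d\alpha\Big|\le\frac{20}r.\tag{5}$$

Suppose not. Put $F=(f^\alpha-f^\alpha(I))/2$ and $H=p_r(F)\in V_r$. Then $0\le H\le1$ and $H(I)=1$. Also $10/r\le|TF(g)|\le1$, so $TH(g)\le0.1$.

We have $H^2+(1-H)^2\le1$. Applying (3) at $I$ and at $g$ gives

$$\frac1{n_l}=\|\phi_l\|_2^2\ge\|H\phi_l\|_2^2+\|T((1-H)\phi_l)\|_2^2\ge\frac{1+0.81^2}{n_{l+r}}.$$

Thus $n_{l+r}>1.6\,n_l$, which contradicts (4).

**Step 6: Lipschitz functions.** Let $\varphi$ be $1$-Lipschitz on $\mathbb R^d$ with $\varphi(0)=0$. Take its Bernstein polynomial on $[-1,1]^d$, of degree $N=dm^2$ in each variable. It has total degree at most $K$ and uniform error at most $\sqrt{d/N}=1/m$. In particular it is bounded by $2$ on $B$. By (5) and Kantorovich duality,

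$$W_1(\alpha,g\beta)\le\frac{40}r+\frac2m\le\frac{Cd^4}m.$$

Together with (1), this proves Theorem 4. ∎

### D. Reconstruction from finitely many batches

We prove the upper bound of Theorem 6. Let $\alpha,\beta$ be as in Definition 3, and put $\tau=\mathrm{TV}(\mathcal L_m(\alpha),\mathcal L_m(\beta))\le1/4$.

By Hoeffding's inequality, the total variation for $k$ batches is at least $1-2e^{-k\tau^2/2}$. Hence $\tau^2\le2/k$ and $\tau^4\le1/(8k)$. With $L=\min\{m,\log(1/\tau)\}$, it suffices to prove

$$\mathcal{GW}(\alpha,\beta)\le\frac{C_d\log^2m}{\sqrt{mL}}.\tag{6}$$

The centering step of Appendix C is not stable, so we work with the full isometry group.

**Step 1: a single batch.** Let $w=\inf_gW_1(\alpha,g\beta)$. We show that $w\le C_d\sqrt{\log m/m}$, and may assume $w>0$.

Take a $w/4$-net $\mathcal N$, for the uniform distance on $B$, of the isometries $x\mapsto Rx+t$ with $\|t\|\le2$. We can choose $|\mathcal N|\le(C_d/w)^{d^2+d}$. For each $\gamma\in\mathcal N$, choose a $1$-Lipschitz $f_\gamma$ with $\int f_\gamma\,d(\gamma\beta)\ge\int f_\gamma\,d\alpha+w$.

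Consider the invariant event that some isometry $g$ maps the batch into $B$ and satisfies

$$\frac1m\sum_if_\gamma(gX_i)\le\int f_\gamma\,d\alpha+\frac w4\quad\text{for all }\gamma\in\mathcal N.$$

Under $\alpha$, the identity works except with probability at most $|\mathcal N|e^{-mw^2/32}$.

Under $\beta$, suppose that $g$ works. Its translation part has norm at most $2$, so it is within $w/4$ of some $\gamma\in\mathcal N$. Then $\frac1m\sum_if_\gamma(\gamma X_i)$ is at least $w/2$ below its mean. This happens for some $\gamma$ with probability at most $|\mathcal N|e^{-mw^2/8}$.

If $w\ge C_d\sqrt{\log m/m}$, both probabilities are below $1/4$, which contradicts $\tau\le1/4$. By (1), this proves (6) whenever $L=O_d(\log^2m)$.

**Step 2: smoothed kernels.** Let $\tilde\alpha,\tilde\beta$ be the convolutions of $\alpha,\beta$ with the Gaussian $N(0,m^{-2}I)$. Put $\delta=\inf_{g,g'}\mathrm{TV}(g\tilde\alpha,g'\tilde\beta)$. By (1),

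$$\mathcal{GW}(\alpha,\beta)\le4\delta+4\sqrt d/m.\tag{7}$$

Let $B'$ be the ball of radius $1+2\sqrt d$ about the origin. It has mass at least $3/4$ under both smoothed measures. Normalize the bi-invariant Haar measure $dR\,dt$ of the isometry group so that $\{g:gx\in B'\}$ has measure $1$ for each $x$.

In this appendix, a *kernel* is a bounded Borel function $P$ on $(\mathbb R^d)^N$, with $N\le m/2$, that vanishes unless $x_1\in B'$. Put $P^\alpha(g)=\int P\,d(g\tilde\alpha)^{\otimes N}$, and define $P^\beta$ likewise. We use the same notation for any bounded function $P$.

The function $x\mapsto\int(P\otimes P)(gx)\,dg$ is invariant and bounded by $\|P\|_\infty^2$. Gaussian smoothing preserves both properties. Therefore

$$\big|\,\|P^\alpha\|_2^2-\|P^\beta\|_2^2\,\big|\le2\tau\|P\|_\infty^2.\tag{8}$$

**Lemma 11.** There is $A=A(d)$ such that every kernel with $\|P^\alpha\|_\infty=1$ and $\|P\|_\infty\le e^m$ satisfies $\|P^\alpha\|_2^2\ge m^{-A}$. The same holds for $\beta$.

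*Proof.* Fix an isometry $(R,t)$, a skew-symmetric matrix $\Omega$ and a vector $v$, with $\|\Omega\|,\|v\|\le1$. Because of the smoothing, $f(z)=P^\alpha(Re^{z\Omega},t+zv)$ extends to an entire function.

For $|\operatorname{Im}z|\le1/m$, the mean of each of the $N$ Gaussians has imaginary part of norm at most $3/m$. This multiplies the modulus of its density by at most $e^{9/2}$. So $|f|\le e^{6m}$ on this strip, while $|f|\le1$ on the real line.

The three-lines theorem gives $|f|\le e$ for $|\operatorname{Im}z|\le1/(6m^2)$. By Cauchy's estimate, $|f'|\le17m^2$ on the real line.

Choose $(R,t)$ with $|P^\alpha(R,t)|\ge0.95$. Then $|P^\alpha|\ge1/2$ at all $(Re^\Omega,t+v)$ with $\|\Omega\|,\|v\|\le1/(40m^2)$. This set has measure at least $4m^{-A}$ for a suitable $A$. ∎

**Step 3: separating with blocks.** We claim that there is an absolute $c_1>0$ with the following property. For all $g,g'$ and $b\ge1$, some $\psi:(\mathbb R^d)^b\to[-1,1]$ satisfies

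$$\psi^\alpha(g)=0,\qquad|\psi^\beta(g')|\ge c_1\min(1,\delta\sqrt b).\tag{9}$$

We may assume $b$ odd, by discarding a point. Choose $S$ with $g\tilde\alpha(S)-g'\tilde\beta(S)\ge\delta$. Let a point $x$ toss a coin with success probability $\frac12(1+\mathbf 1_S(x)-g'\tilde\beta(S))$. The overall success probability is $1/2$ under $g'\tilde\beta$, and at least $(1+\delta)/2$ under $g\tilde\alpha$.

For coins of bias $p$, the probability of a majority of successes has derivative

$$b\binom{b-1}{(b-1)/2}(p(1-p))^{(b-1)/2}.$$

This is nonnegative, and at least $c\sqrt b$ for $|p-\frac12|\le1/(4\sqrt b)$. To obtain (9), let $\psi$ be the conditional probability of a majority given the points, minus its mean under $(g\tilde\alpha)^{\otimes b}$.

**Step 4: repeated splitting.** Choose an integer $q\le C_d\log m$ with $4\cdot0.81^{q-1}<m^{-A}/2$. Set

$$r=\lfloor L/(10q^2)\rfloor,\qquad b=\lfloor m/L\rfloor.$$

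By Step 1 we may assume $r\ge10/c_1$. Suppose, for a contradiction, that $c_1\delta\sqrt b\ge10/r$. The lower bound in (9) is then at least $10/r$.

Call $\max(\|P^\alpha\|_\infty,\|P^\beta\|_\infty)$ the *height* of a kernel, and $\|P^\alpha\|_2^2+\|P^\beta\|_2^2$ its *energy*. For $0\le i\le q$ we construct a kernel $P_i$ in $1+irb$ variables, with

$$\text{height }1,\qquad\text{energy at most }4\cdot0.8^i,\qquad\|P_i\|_\infty\le5^{1+ir}.$$

Under these conditions, $P_i^{\otimes q}$ has at most $2q^2rb\le m/2$ variables, and it is bounded by $5^{2q^2r}\le e^{L/3}$. So (8) and Lemma 11 apply to it.

For $P_0$, take $\mathbf 1_{B'}$ divided by its height. Now let $P_i$ be given, and suppose that $\|P_i^\alpha\|_\infty=1$, the other case being symmetric. If $\|P_i^\beta\|_\infty\le0.9$, then

$$m^{-A}\le\|(P_i^\alpha)^q\|_2^2\le\|(P_i^\beta)^q\|_2^2+2\tau e^{2L/3}\le4\cdot0.81^{q-1}+2e^{-L/3}<m^{-A},$$

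where the last step uses $L\ge q$. Hence there are $g,g'$ with $|P_i^\alpha(g)|\ge0.9$ and $|P_i^\beta(g')|\ge0.9$.

Take $\psi$ as in (9) for this pair. Write $p_r(t)=\sum_ja_jt^j$, and let $H=\sum_ja_j\psi^{\otimes j}$, regarded as a function of $rb$ points. Then $\|H\|_\infty\le3^r$. The functions $H^\alpha=p_r(\psi^\alpha)$ and $H^\beta=p_r(\psi^\beta)$ take values in $[0,1]$, with $H^\alpha(g)=1$ and $H^\beta(g')\le0.1$.

The kernels $P_i\otimes H$ and $P_i\otimes(1-H)$ both have height at least $0.81$. Their energies add up to at most that of $P_i$. Let $P_{i+1}$ be the one of smaller energy, divided by its height. The energy is multiplied by at most $1/(2\cdot0.81^2)<0.8$, and the sup norm by at most $(3^r+1)/0.81\le5^r$. This completes the induction.

The kernel $P_q$ has height $1$ and energy below $m^{-A}$, contradicting Lemma 11. We conclude that

$$\delta<\frac{10}{c_1r\sqrt b}\le\frac{Cq^2}{\sqrt{mL}}.$$

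With (7), this proves (6). ∎

### E. The checkerboard

Let $\Gamma=\{0,\dots,2M-1\}^d$. Let $\Gamma_+$ and $\Gamma_-$ be its points of even and odd coordinate sum. Write $W^{\ell_1}$ for the transport cost with ground distance $\|\cdot\|_1$.

**Lemma 12.** There is $d_0\geq3$ such that the following holds for $d\ge d_0$ and all $M$. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent and uniform on $\Gamma_+$ and $\Gamma_-$ respectively. If $\lambda=2n/|\Gamma|\ge1/20$, then

$$\mathbb E\,W^{\ell_1}\Big(\frac1n\sum_i\delta_{X_i},\frac1n\sum_j\delta_{Y_j}\Big)\le1.1.$$

*Proof.* We use Kantorovich duality. Write each point as $2z+u$, with cell $z\in\{0,\dots,M-1\}^d$ and $u\in\{0,1\}^d$. Split a function $f$ that is $1$-Lipschitz for $\|\cdot\|_1$ as $f=f_0+f_1$, where $f_0$ is the average of $f$ on each cell.

*Between cells.* The cells of both samples are uniformly distributed. The Laplacian of the grid of cells has eigenvalues

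$$\nu_\xi=\sum_i4\sin^2\frac{\pi\xi_i}{2M}\ge\frac{4\|\xi\|_\infty^2}{M^2},\qquad\xi\in\{0,\dots,M-1\}^d.$$

At most $d(j+1)^{d-1}$ indices have $\|\xi\|_\infty=j$. For $d\ge3$ this gives $\sum_{\xi\ne0}1/\nu_\xi\le dM^d$.

Expand $f_0$ in eigenvectors that are orthonormal for the uniform probability measure. Since $f_0$ changes by at most $2$ along an edge, $\sum_\xi\nu_\xi\hat f_0(\xi)^2\le4d$. For each nonconstant eigenvector, the difference of the two sample means has second moment $2/n$. By Cauchy-Schwarz, the expected supremum of the contribution of $f_0$ is at most

$$\sqrt{8d^2M^d/n}=4d\,(\lambda2^d)^{-1/2}.$$

*Within cells.* Let $\kappa(x,y)=|\Gamma|/(2d)$ if $x$ and $y$ are neighbours in the same cell, and $\kappa(x,y)=0$ otherwise. For $x\in\Gamma_+$ we have $\mathbb E\kappa(x,Y_1)=1$ and $\mathbb E\kappa(x,Y_1)^2=n/(\lambda d)$.

With $\kappa_{ij}=\kappa(X_i,Y_j)$, the contribution of $f_1$ equals

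$$\frac1{n^2}\sum_{i,j}\kappa_{ij}\big(f_1(X_i)-f_1(Y_j)\big)+\Delta(f_1)-\Delta'(f_1),\qquad\Delta(\varphi)=\frac1{n^2}\sum_{i,j}(1-\kappa_{ij})\varphi(X_i).$$

Here $\Delta'$ is defined like $\Delta$, with $\varphi(Y_j)$ in place of $\varphi(X_i)$. The first term is at most $n^{-2}\sum\kappa_{ij}$, which has mean $1$.

For nonempty $S\subset\{1,\dots,d\}$, let $\chi_{z,S}$ equal $(-1)^{\sum_{i\in S}u_i}$ on the cell $z$ and vanish elsewhere. Write $f_1=\sum c_{z,S}\chi_{z,S}$. The Lipschitz condition gives $\sum_S|S|c_{z,S}^2\le d/4$ for each $z$.

Averaging $\chi_{z,S}$ over the $d$ neighbours in a cell multiplies it by $\mu_S=1-2|S|/d$. Given the $Y_j$, the conditional mean of $\Delta(\chi_{z,S})$ is thus the centered variable

$$\mathbb E\chi_{z,S}(X_1)-\frac{\mu_S}n\sum_j\chi_{z,S}(Y_j).$$

Its second moment is at most $\mu_S^2/(nM^d)$. The conditional variance of $\Delta(\chi_{z,S})$ has mean at most

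$$\frac1n\,\mathbb E\Big[\chi_{z,S}(X_1)^2\Big(1-\frac1n\sum_j\kappa_{1j}\Big)^2\Big]\le\frac1{nM^d\lambda d}.$$

By Cauchy-Schwarz,

$$\mathbb E\sup_f\Delta(f_1)^2\le\frac{dM^d}4\sum_{z,S}\frac{\mathbb E\Delta(\chi_{z,S})^2}{|S|}\le\frac d{2\lambda}\,2^{-d}\sum_{S\ne\emptyset}\frac{\mu_S^2+1/(\lambda d)}{|S|}.$$

The average of $\mu_S^2$ over all $S$ is $1/d$, and the fraction of sets with $|S|<d/4$ is at most $e^{-d/8}$. So the right side is at most $C/d$. The same bound holds for $\Delta'$.

Altogether, the expected cost is at most $1+Cd^{-1/2}+Cd\,2^{-d/2}$. ∎

**Proof of Theorem 7.** Fix $d\ge d_0$.

**Step 1: fixing the orientation.** Let $e_1,\dots,e_d$ be the standard basis, and put

$$D(x,y)=\sum_i\big|\,\|x-e_i\|-\|y-e_i\|\,\big|.$$

The map $x\mapsto(\|x-e_i\|)_i$ has differential $-I$ at the origin. We can therefore fix $0<\eta\le0.01/d$ such that, on $Q=[0,\eta]^d$,

$$0.99\|x-y\|_1\le D(x,y)\le1.01\|x-y\|_1.$$

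Choose distinct weights $w_i\in(0.99/d,1/d]$ that add up to $1-\eta$. For a probability measure $\sigma$ on $Q$, put $[\sigma]=\sum_iw_i\delta_{e_i}+\eta\sigma\in\mathcal P_d$.

Match each $e_i$ with itself and couple $\sigma,\sigma'$ optimally. This gives

$$\mathcal{GW}([\sigma],[\sigma'])\le\Big(1.01\,\frac{2\eta}d+2\eta^2\Big)W^{\ell_1}(\sigma,\sigma')\le1.02\,\frac{2\eta}d\,W^{\ell_1}(\sigma,\sigma').\tag{10}$$

Conversely, we claim that for $\sigma,\sigma'$ in a small enough weak neighbourhood of the uniform measure on $Q$,

$$\mathcal{GW}([\sigma],[\sigma'])\ge0.98\,\frac{2\eta}d\int\mathrm{dist}_{\ell_1}(x,\operatorname{supp}\sigma')\,d\sigma(x).\tag{11}$$

Let $\sigma,\sigma'$ tend to the uniform measure. By (10), every limit point of optimal couplings has zero GW cost. Its support is then the graph of a measure-preserving isometry, which fixes each $e_i$ because the weights are distinct. The points $(e_i,e_i)$ are isolated in $(Q\cup\{e_1,\dots,e_d\})^2$. So in a small enough neighbourhood, every optimal coupling $\pi$ gives each of them mass at least $0.99/d$.

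In the GW cost, keep only the pairs formed by some $(e_i,e_i)$ and some $(x,y)$ with $x\in Q$, in either order. They contribute at least

$$2\cdot\frac{0.99}d\int_{x\in Q}D(x,y)\,d\pi.$$

If $y\in Q$, then $D(x,y)\ge0.99\|x-y\|_1$. If $y=e_j$, then $D(x,y)\ge1/2$, which exceeds the $\ell_1$ diameter of $Q$. This proves (11).

**Step 2: the two shapes.** Let $n=\lfloor\eta m\rfloor$. For large $m$, choose $M$ with $\lambda=2n/(2M)^d\in[1/20,1/10]$. Put $a=\eta/(2M)$ and $\zeta=2\eta a/d$, so that $\zeta\ge c_d\,m^{-1/d}$.

Let $\sigma_\pm$ be uniform on $a\Gamma_\pm\subset Q$, and take $\alpha=[\sigma_+]$ and $\beta=[\sigma_-]$. The supports of $\sigma_+$ and $\sigma_-$ are at $\ell_1$ distance $a$, and $W^{\ell_1}(\sigma_+,\sigma_-)=a$. By (10) and (11), for large $m$,

$$0.98\,\zeta\le\mathcal{GW}(\alpha,\beta)\le1.02\,\zeta.$$

**Step 3: the losses.** Draw the points of a batch that fall in $Q$ successively from one i.i.d. sequence with law $\sigma_+$. Let $\hat\sigma_+$ be the empirical measure of the first $n$ terms of that sequence. The numbers of points at each $e_i$ and in $Q$ are binomial, so $\mathbb E\,\mathrm{TV}(\hat\alpha,[\hat\sigma_+])=O_d(m^{-1/2})$.

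By (1), replacing $\hat\alpha$ with $[\hat\sigma_+]$ changes expected GW distances by $O_d(m^{-1/2})=o(\zeta)$. The same holds for $\hat\beta$. Lemma 12 and (10) now give

$$\bar h_m(\alpha,\beta)\le(1.02\cdot1.1+o(1))\,\zeta.$$

Next take two independent copies of $\hat\sigma_+$. A point of the first belongs to the support of the second with probability at most $\lambda\le0.1$. Otherwise it is at $\ell_1$ distance at least $2a$ from that support. Both copies lie in the neighbourhood required for (11) with probability $1-o(1)$. The same argument applies to $\sigma_-$, so

$$\min\{\bar h_m(\alpha,\alpha),\bar h_m(\beta,\beta)\}\ge(0.98\cdot1.8-o(1))\,\zeta.$$

For large $m$ we obtain $\bar h_m(\alpha,\beta)<\bar h_m(\alpha,\alpha)$ and

$$\Lambda_m(\alpha,\beta)\le-0.6\,\zeta\le-\tfrac12\mathcal{GW}(\alpha,\beta).$$

This also gives the lower bounds on both resolutions.

**Step 4: upper bounds.** For $d\ge3$ we have $\mathbb E\,W_1(\alpha,\hat\alpha)\le C_d\,m^{-1/d}$ uniformly on $\mathcal P_d$ (Fournier and Guillin, 2015). By (1) and the triangle inequality, $\bar h_m$ and $\Lambda_m$ are uniformly within $C_d\,m^{-1/d}$ of $\mathcal{GW}$. Their resolutions are therefore at most $2C_d\,m^{-1/d}$. ∎

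**Proof of Remark 8.** Use the measures $\sigma_\pm$ themselves, with $n=m$ and $\lambda\in[1/20,1/10]$. By Lemma 12, the expected Euclidean $W_1$ distance between batches of opposite colours is at most $1.1a$. Distinct sites of one colour are at Euclidean distance at least $\sqrt2\,a$. The expected distance between batches of the same colour is thus at least $0.9\sqrt2\,a>1.27a$. So the debiased loss is at most $-0.17a\le-c_d\,m^{-1/d}$. ∎
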